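\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Exact smoothness of the stable likelihood]{Exact smoothness of the likelihood for stable laws at $\alpha=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the continuous parameterization, stable densities are known to be twice continuously differentiable in the parameters across $\alpha=1$. We determine how far this smoothness extends. For every sample and every skewness $\beta\ne0$, the Taylor coefficients $a_k$ of the log-likelihood in $\alpha$ at $\alpha=1$ satisfy $\limsup |a_k|^{1/k}/\log k=1/(2\pi)$. The likelihood is quasi-analytic in $\alpha$ near $1$, but its Taylor series diverges. A smooth change of parameters cannot lower the constant: along any smooth curve that crosses $\alpha=1$ with $\alpha'=1$ and $\beta\neq0$, the same quantity for the density is at least $1/(2\pi)$ at almost every point. The constant $1/(2\pi)$ also governs the maximum likelihood estimator along analytic paths of samples, where it is nondegenerate and crosses $\alpha=1$ in the same way. At the Cauchy law the constant is replaced by an explicit function of the sample.
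\end{abstract}
\maketitle

\section{Introduction}
Stable laws are the limits of normalized sums of independent and identically distributed random variables, and they are a basic model for heavy tailed data. They have a location $\mu$, a scale $\sigma$, an index $\alpha$ and a skewness $\beta$. Few of their densities are explicit, so the regularity needed for likelihood theory has to be extracted from the characteristic function. The delicate value is $\alpha=1$, where the classical parameterizations $(A)$ and $(B)$ of \cite{Zol} are discontinuous for $\beta\neq0$. The $(M)$ form of \cite{Zol} removes the discontinuity, as does its location-scale version \cite{Nol}, which is called $(M_0)$ in \cite{Mat}.

DuMouchel \cite{DuM} proved asymptotic normality of the maximum likelihood estimator (MLE) outside a set of exceptional parameters. Matsui \cite{Mat} showed that in the $(M_0)$ form the divergent terms in the first two derivatives cancel at $\alpha=1$. He deduced that the density is twice continuously differentiable, and that the MLE restricted to a compact set is asymptotically normal at all interior parameters. Derivatives at $\alpha=1$ also matter in computation. Matsui and Takemura \cite{MT} evaluate symmetric densities for $\alpha$ near $1$ by a Taylor polynomial of degree three, and note that higher coefficients can be found in the same way. Ament and O'Neil \cite{AO} give first derivatives in the skewed case.

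For $1<\alpha<2$ the density is real analytic in the parameters, and for $\alpha<1$ this holds except at one value of $x$ (see Section \ref{sec:disc}). It is therefore natural to ask whether the cancellation found in \cite{Mat} makes $\alpha=1$ an ordinary point of the family, or whether a better parameterization would do so. We know of no earlier result on this question, or on the growth of the derivatives at $\alpha=1$ with their order.

We show that the answer to both questions is no, and we measure the remaining singularity exactly. For every sample $x_1,\dots,x_n$, all $\mu,\sigma$ and every $\beta\ne0$,
\begin{equation}\label{intro}
\limsup_{k\to\infty}\frac1{\log k}\,\bigg|\frac1{k!}\,\frac{\partial^k}{\partial\alpha^k}\sum_{l=1}^n\log f(x_l;\mu,\sigma,\alpha,\beta)\Big|_{\alpha=1}\bigg|^{1/k}=\frac1{2\pi}.
\end{equation}
For the density at almost every $x$, the right side remains a lower bound along every smooth curve of parameters with $\alpha=1$, $\alpha'=1$ and $\beta\neq0$ at the origin. Thus the $(M_0)$ form is optimal in this sense, including the constant, and no $C^\infty$ change of coordinates makes the density analytic on $\{\alpha=1\}$. The singularity is inherited by the MLE as a function of the data, at nondegenerate roots where $\hat\alpha$ crosses $1$ transversally and $\hat\beta\ne0$. None of this affects the first order asymptotics of \cite{Mat}.

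The proofs use no asymptotic formula for the coefficients. We truncate the inversion integral at frequency about $e^L$ and regard it as a function of $w=L(\alpha-1)$. For $\beta\neq0$ this function branches near $w=\pm2\pi i$, and a circuit around a branch point translates the argument of the density by $4i\beta$. Slower growth in \eqref{intro} would make the likelihood invariant under this translation, which is false. Two of the tools are classical. Smoothness classes can be described through approximate holomorphic extensions \cite{Dyn}, and we use Hartogs' device of applying subharmonicity to Taylor coefficients. Derivative bounds of order $k!(C\log k)^k$ go back to Denjoy \cite{Den}, and related scales occur for difference equations \cite{Imm}.

Section \ref{sec:pre} constructs the truncated integrals and studies their continuation. The main theorems are stated and proved in Section \ref{sec:main}. The Cauchy law is treated in Section \ref{sec:cauchy}, and Section \ref{sec:disc} lists some consequences and open questions. Three technical proofs are in the appendix.

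\section{Preliminary results}\label{sec:pre}
Let $\theta=(\mu,\sigma,\alpha,\beta)\in\R\times(0,\infty)\times(0,2)\times[-1,1]$. The $(M_0)$ characteristic function is
\[
\varphi(t)=\exp\Big(i\mu t-|\sigma t|^\alpha\big\{1+i\beta\operatorname{sign}(t)\tan\tfrac{\pi\alpha}2\,(|\sigma t|^{1-\alpha}-1)\big\}\Big),
\]
extended to $\alpha=1$ by continuity. We write $\ve=\alpha-1$ and denote the density by $f(x;\theta)=\sigma^{-1}p((x-\mu)/\sigma;\ve,\beta)$. Put $\chi(w)=(e^w-1)/w$ and $\kappa(\ve)=\ve\cot(\pi\ve/2)$, with $\chi(0)=1$ and $\kappa(0)=2/\pi$, and let
\[
\Phi_\pm(u)=e^{\ve u}\pm i\{y+\beta\kappa(\ve)\,u\,\chi(\ve u)\},\qquad
E^\nu_\pm(u)=(\mp i)^\nu\exp\{(\nu+1)u-e^u\Phi_\pm(u)\}.
\]
The substitution $|t|=e^u$ in the inversion formula gives
\begin{equation}\label{inv}
p^{(\nu)}(y;\ve,\beta)=\frac1{2\pi}\sum_\pm\int_\R E_\pm^\nu(u)\,du,\qquad \nu=0,1,
\end{equation}
where $p^{(0)}=p$ and $p^{(1)}=p'=\partial_yp$. For real arguments $\Re\Phi_\pm=e^{\ve u}$. Hence \eqref{inv} can be differentiated under the integral any number of times, and $p$ is $C^\infty$. Since $p(y;\ve,\beta)=p(-y;\ve,-\beta)$, we take $\beta\ge0$ in all proofs. We also use that $p(y;0,\beta)>0$ for all real $y$ \cite[Remark 2.2.4]{Zol}.

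Let $[\ve^k]$ denote the $k$th Taylor coefficient at $0$, and put $p_k(y,\beta)=[\ve^k]p$ and $c=2\beta/\pi$. The function $[\ve^k]E^\nu_\pm$ is the product of $e^u$, a polynomial in $u$ and $e^u$, and $\exp\{-e^u(1\pm i(y+cu))\}$. If $\beta>0$ and $u=v\mp i\vartheta$ with $0\le\vartheta\le\pi/2$, then for large $v$
\[
\Re\{e^u(1\pm i(y+cu))\}=e^v\{(1+c\vartheta)\cos\vartheta+(y+cv)\sin\vartheta\}\ge e^v .
\]
So the integrals for $p_k$ can be moved to the lines $\Im u=\mp\pi/2$. There they converge locally uniformly for $y\in\C$ and $\Re\beta>0$, and they define a holomorphic extension of $p_k$ to this set. For $k=0$ we get the classical formula
\begin{equation}\label{p0}
p_0(y)=p_0(y,\beta)=\frac1\pi\int_0^\infty e^{-ty-ct\log t}\sin((1+\beta)t)\,dt .
\end{equation}
For $\beta>0$ and real $y$ it yields
\begin{gather}
p_0(y+i\xi)\sim-\frac{1+\beta}{\pi\xi^2},\qquad p_0'(y+i\xi)=o(\xi^{-2})\qquad(\xi\to\pm\infty),\label{vert}\\
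y^3\{p_0(y-4i\beta)-p_0(y)\}\to 8i\beta(1+\beta)/\pi\qquad(y\to+\infty).\label{hor}
\end{gather}
Indeed, the integrand in \eqref{p0} vanishes at $t=0$, has derivative $1+\beta$ there, and has an integrable second derivative. Two integrations by parts and the Riemann--Lebesgue lemma give \eqref{vert}. Substituting $t=s/y$ and using dominated convergence gives \eqref{hor}.

\subsection{Growth of Taylor coefficients}
We identify a smooth function with its Taylor series $h=\sum h_k\tau^k$ at $0$. The coefficients may be vectors, or elements of a Banach algebra of bounded holomorphic functions, and $|\cdot|$ denotes their norm. Define the \emph{logarithmic radius}
\[
R(h)=\liminf_{k\to\infty}\frac{\log k}{|h_k|^{1/k}}\in[0,\infty].
\]
If $R(h)<\infty$, the series diverges at every $\tau\ne0$. For $C\ge0$ put
\[
\rho_k(C)=\frac{2\pi}{\log k+C(\log k)^{1/3}},
\]
and let $\cS$ be the class of $h$ such that $|h_k|\le\rho_k(C)^{-k}$ for some $C$ and all large $k$. Thus $R(h)>2\pi$ implies $h\in\cS$, which implies $R(h)\ge2\pi$. We also use the submultiplicative seminorms $\|h\|_{k,\rho}=\sum_{j\le k}|h_j|\rho^j$. The next two lemmas are proved in the appendix.

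\begin{lemma}\label{lem:calc}
{\rm(i)} If $|h_k|\le\rho_k(C)^{-k}$ for large $k$, then $\sum_{j=2}^k|h_j|\rho^{j-2}$ is bounded in $k$ for $\rho=\rho_k(C+1)$. If $R(h)>r>0$, the same holds for $\rho=r/\log k$.

{\rm(ii)} The class $\cS$ and each class $\{R>r\}$ are closed under sums, products and differentiation. For scalar series they are also closed under $h\mapsto F(h)$, where $F$ is analytic at $h_0$.
\end{lemma}

\begin{lemma}\label{lem:impl}
Let $\Psi=\sum_k\Psi_k(z,\tau)\ve^k$ have $\C^4$-valued coefficients holomorphic on a polydisc about $(z_0,0)\in\C^3\times\C$, and suppose that $\Psi\in\cS$ for the supremum norm. Let $g\in\cS$ be $\C^4$-valued. Suppose that formal series $z(\tau)=z_0+O(\tau)$ and $\ve(\tau)=\tau+O(\tau^2)$ solve $\Psi(z(\tau),\ve(\tau),\tau)=g(\tau)$, and that $\partial\Psi/\partial(z,\ve)$ is invertible at $(z_0,0,0)$. Then $z,\ve\in\cS$.
\end{lemma}

\subsection{Truncated inversion integrals and their continuation}
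For a large integer $K$ define $L$, $D$ and $M$ by
\[
D=L^{1/4},\qquad K=e^{L-D/4},\qquad M=\exp(e^{L-D/2}).
\]
Then $\log K\le L=\log K+O(L^{1/4})$ and $K=o(M)$, and $K/\log M=e^{D/4}$ exceeds every power of $L$. All estimates below are for $K\to\infty$.

We put $w=L\tau$ and let $y,\ve,\beta$ be functions of $\tau$, holomorphic on a disc $|w|\le r$. These functions and $r$ may depend on $K$, with $r$ bounded above and away from $0$. There are two cases.
\begin{enumerate}
\item[(a)] \emph{Skewed case.} The number $\beta_0$ lies in a fixed compact subset of $\{\Re\beta>0\}$, $|y_0|\le L^{3/4}$, and uniformly on the disc
\[
\ve=\tau+O(\tau^2),\qquad\beta=\beta_0+O(\tau),\qquad y=y_0+O((1+|y_0|)\tau).
\]
We put $A_\pm(w)=\pm i\{y_0+cL\chi(w)\}$ with $c=2\beta_0/\pi$. A point $w$ of the disc is \emph{good} if $|A_\pm(w)|\ge L^{1/3}$.
\item[(b)] \emph{Symmetric case.} Here $\ve=\tau$, $\beta=0$, and $y=y_0$ is a fixed real number. We put $A_\pm(w)=e^w\pm iy_0$. A point $w$ of the disc is \emph{good} if both $|A_\pm(w)|\ge L^{-1/3}$.
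\end{enumerate}
For $|u-L|\le2D$ we have $\ve u=w+O(D/L)$. Hence $\Phi_\pm(u)-A_\pm(w)$ is $O(D)$ in case (a) and $O(D/L)$ in case (b). At good points, therefore,
\begin{equation}\label{ratio}
\Phi_\pm(u)/A_\pm(w)=1+o(1)\qquad\text{uniformly for }|u-L|\le2D .
\end{equation}
Let $\lambda_\pm=\log A_\pm$, starting from the principal values at $w=0$ and continuing through good points. Define
\begin{equation}\label{P}
P^\nu(w)=\frac1{2\pi}\sum_\pm\int_{-\infty}^0E^\nu_\pm\big(L-\lambda_\pm(w)+s\big)\,ds ,
\end{equation}
where the parameters in $E^\nu_\pm$ are evaluated at $\tau=w/L$. This is a many-valued function of $w$. Let $\Gamma_\pm$ be the line $\Im u=-\arg A_\pm(0)$, with the principal value of the argument.

\begin{lemma}\label{lem:P}
{\rm(i)} On any branch with $\lambda_\pm=O(\log L)$, the function $P^\nu$ is holomorphic and $|P^\nu|\le M$.

{\rm(ii)} Consider the branch near $w=0$ on which $\lambda_\pm$ exceed their principal values by $2\pi im_\pm$, for fixed integers $m_\pm$. For $j\le K$,
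\[
\bigg|[w^j]P^\nu-\frac{L^{-j}}{2\pi}\sum_\pm\int_{\Gamma_\pm-2\pi im_\pm}[\tau^j]E^\nu_\pm(u)\,du\bigg|\le L^{-K}.
\]
If $m_\pm=0$, the subtracted term equals $L^{-j}[\tau^j]\,p^{(\nu)}(y(\tau);\ve(\tau),\beta(\tau))$.
\end{lemma}
For complex $y_0,\beta_0$, the last series is formed from the extended functions $p_k$.

\begin{proof}
(i) Write $u=L-\lambda_\pm+s$, so that $e^u\Phi_\pm=e^{L+s}\Phi_\pm/A_\pm$. For $-D\le s\le0$ this has nonnegative real part by \eqref{ratio}. For $s\le-D$ we have $|\Phi_\pm|\le C(L+|s|)e^{C|s|/L}$, whence
\[
|e^u\Phi_\pm|\le L^{O(1)}e^{L-D}\le\tfrac12\log M .
\]
Since $\int_{-\infty}^0|e^{(\nu+1)u}|\,ds\le e^{3L}\le M^{1/2}$, the bound follows. The integral converges locally uniformly in $w$, so it is holomorphic.

(ii) Each $[\tau^j]E_\pm^\nu$ is the product of $e^u$, a polynomial in $u$ and $e^u$, and $\exp(-e^u\Phi_\pm|_{\tau=0})$. It decays exponentially, with all its $u$-derivatives, at both ends of $\Gamma_\pm-2\pi im_\pm$. Replacing $\lambda_\pm(0)$ by $\lambda_\pm(w)$ in the argument of $E^\nu_\pm$ changes its $j$th coefficient by a finite combination of $u$-derivatives of such functions. These integrate to zero over the whole line. So it suffices to bound
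\[
\int_0^\infty\big|[w^j]E_\pm^\nu(L-\lambda_\pm(w)+s)\big|\,ds .
\]
For $s\ge0$ and $|w|\le(L+s)^{-3}$, the ratio $\Phi_\pm/A_\pm$ is $(1+s/L)(1+o(1))$ in case (a) and $1+o(1)$ in case (b), uniformly. Its real part is thus at least $1/2$. By Cauchy's estimate the integral is at most
\[
\int_0^\infty(L+s)^{3K}\exp\{3(L+s)-\tfrac12e^{L+s}\}\,ds\le L^{-K},
\]
because $K\log(L+s)=o(e^{L+s})$ uniformly in $s\geq0$. Finally, Cauchy's theorem moves $\Gamma_\pm$ to $\Im u=\mp\pi/2$ in case (a), and to $\R$ in case (b). The integrand decays on the strip in between, since $|\arg c|<\pi/2$ in case (a) and $|\arg(1\pm iy_0)|<\pi/2$ in case (b).
\end{proof}

\begin{proposition}\label{prop:upper}
In case {\rm(a)} let $r'=\min\{r,\,2\pi-C(L^{1/3}+|y_0|)/L\}$, with $C$ a sufficiently large constant. In case {\rm(b)} let $r'\le r$ be fixed and such that $A_\pm$ have no zeros in $|w|\le r'$. Then $h(\tau)=p(y(\tau);\ve(\tau),\beta(\tau))$ satisfies
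\begin{equation}\label{cauchy}
|h_j|\le2M(L/r')^j,\qquad j\le K .
\end{equation}
Moreover, $\sum_kp_k\ve^k\in\cS$ for the supremum norm on any compact subset of $\C\times\{\Re\beta>0\}$.
\end{proposition}

\begin{proof}
The function $\chi(w)/(w^2+4\pi^2)$ has no zeros in $|w|\le3\pi$. So in case (a) we have $|cL\chi(w)|\ge2(L^{1/3}+|y_0|)$ for $|w|\le r'$, and the argument of $\chi$ is bounded there. In both cases, then, the disc $|w|\le r'$ is good and $\lambda_\pm=O(\log L)$ on it. Cauchy's estimate and Lemma \ref{lem:P} give \eqref{cauchy}.

For the last assertion take $y,\beta$ constant, $\ve=\tau$, $r=2\pi$ and $j=K$. Since $(2M)^{1/K}=1+O(e^{-D/4})$, we obtain $2\pi|p_K|^{1/K}\le\log K+O((\log K)^{1/3})$.
\end{proof}

The lower bounds rest on the next lemma. It says that if the Taylor polynomial is not too large on a disc, then \eqref{P} cannot branch noticeably inside that disc.

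Let $y_1,\dots,y_n$ be functions as in (a) or (b), with common $\ve$, $\beta$ and $r$. Let $Q$ be a fixed polynomial in $3n$ variables. Denote by $h(\tau)$ the series obtained by evaluating $Q$ at $(y_l,p(y_l),p'(y_l))_{l\le n}$. Denote by $H(w)$ the function obtained by using \eqref{P} in place of $p$ and $p'$.

\begin{lemma}\label{lem:loop}
Suppose that $\|h\|_{K,r/L}\le M^{O(1)}$. Let $\gamma$ be a closed path starting at $0$. Let $d>0$ be a $1$-Lipschitz function on $\gamma$, with $d(0)$ bounded away from $0$ and $\int_\gamma|dw|/d(w)=O(\log L)$. Suppose that for each $w\in\gamma$ and each $l$ the closed disc with centre $w$ and radius $d(w)$ is good, and that the $\lambda_\pm$ continued along $\gamma$ are $O(\log L)$ on it. Then the branch $H_\gamma$ obtained by continuation along $\gamma$ satisfies
\[
\Big|H_\gamma(w)-\sum_{j\le K}h_j(w/L)^j\Big|\le 1/M,\qquad|w|\le d(0)/4 .
\]
\end{lemma}

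\begin{proof}
Let $Z=H-\sum_{j\le K}h_j(w/L)^j$. By the hypothesis and Lemma \ref{lem:P}(i), there is a constant $B$ such that $|Z|\le M^B$ on all the discs.

Consider first the principal branch. By Lemma \ref{lem:P}(ii), and Cauchy's estimates for the factors in each monomial of $Q$, the coefficients of $Z$ of order at most $K$ are bounded by $K^{O(1)}M^{O(1)}e^{O(K)}L^{-K}\le L^{-K/2}$. On $|w|\le d(0)/4$ the terms of higher order contribute at most $M^B4^{-K}$. Hence $|Z|\le e^{-K}$ there.

Choose successive points $w_0=0,w_1,\dots,w_N=0$ on $\gamma$ such that the arc from $w_i$ to $w_{i+1}$ has length $d(w_i)/8$, the last arc being possibly shorter. Then $N=O(\log L)$. The disc of radius $d(w_{i+1})/4$ about $w_{i+1}$ lies in the disc of radius $d(w_i)/2$ about $w_i$. Let $b_i$ be the maximum of $|Z|/M^B$ on the disc of radius $d(w_i)/4$ about $w_i$. Hadamard's three circles theorem gives $b_{i+1}\le b_i^{1/2}$, so $b_N\le\exp(-2^{-N}K)$. As $2^N=L^{O(1)}$ and $K/\log M$ exceeds every power of $L$, we get $M^Bb_N\le1/M$.
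\end{proof}

In case (a) the effect of a circuit is explicit. Since $A_-=-A_+$, both $\lambda_\pm$ increase by the same amount $2\pi im$. At $\tau=0$ we have $\Phi_\pm=1\pm i(y_0+cu)$. Replacing $u$ by $u-2\pi im$ leaves $e^u$ unchanged and amounts to replacing $y_0$ by $y_0-4i\beta_0m$. By Lemma \ref{lem:P}(ii),
\begin{equation}\label{shift}
P_\gamma^\nu(0)=p_0^{(\nu)}(y_0-4i\beta_0m,\beta_0)+O(L^{-K}).
\end{equation}

\begin{proposition}\label{prop:transl}
Let $y_1(\tau),\dots,y_n(\tau)$, $\ve(\tau)=\tau+O(\tau^2)$ and $\beta(\tau)$ be real smooth functions with logarithmic radii greater than $2\pi$, and let $\beta_0=\beta(0)>0$. If $h=Q\big((y_l,p(y_l),p'(y_l))_{l\le n}\big)$ also satisfies $R(h)>2\pi$, then
\[
Q\Big(\big(y_l(0),\ p_0(y_l(0)-4i\beta_0m),\ p_0'(y_l(0)-4i\beta_0m)\big)_{l\le n}\Big)=h(0)\qquad\text{for all }m\in\Z .
\]
\end{proposition}

\begin{proof}
Fix $r\in(2\pi,3\pi)$ below all these radii. Replace $y_l,\ve,\beta$ by their Taylor polynomials of degree $K$, which does not change $h_0,\dots,h_K$. By Lemma \ref{lem:calc}(i) we are in case (a), and $\|h\|_{K,r/L}=O(1)$. Take a fixed closed path in $|w|<r$, starting at $0$, that avoids $\pm2\pi i$ and has winding number $m$ about $2\pi i$ and $0$ about $-2\pi i$. Let $d$ be a small constant. Since $A_+/(icL)\to\chi$ uniformly, Lemma \ref{lem:loop} applies, and $\lambda_\pm$ increase by $2\pi im$. Use \eqref{shift} and let $K\to\infty$.
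\end{proof}

\section{Exact smoothness of the likelihood and the MLE}\label{sec:main}
For a sample $\mathbf x=(x_1,\dots,x_n)\in\R^n$, let $\ell(\mathbf x;\theta)=\sum_l\log f(x_l;\theta)$. We state the results first and then give the proofs.

\begin{theorem}\label{th:lik}
Let $n\ge1$, $\mathbf x\in\R^n$, $\mu\in\R$, $\sigma>0$ and $0<|\beta|\le1$. Then the function $\tau\mapsto\ell(\mathbf x;\mu,\sigma,1+\tau,\beta)$ and its exponential have logarithmic radius exactly $2\pi$. That is, \eqref{intro} holds.
\end{theorem}

The order of growth in \eqref{intro} is also an upper bound in a whole neighbourhood of $\alpha=1$. The following proposition is proved in the appendix.

\begin{proposition}\label{prop:denjoy}
Let $y\in\R$ and $\beta\in[-1,1]$, not both zero. There are $\ve_1,C>0$ such that
\[
|\partial_\ve^kp(y;\ve,\beta)|\le C\,k!\,\{C\log(k+2)\}^k,\qquad|\ve|\le\ve_1,\ k\ge0 .
\]
\end{proposition}

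These bounds are preserved under products, and by Denjoy's theorem \cite{Den} they define a quasi-analytic class. So for $\beta\ne0$ the likelihood, as a function of $\alpha$ near $1$, is the only function in this class with its divergent Taylor series.

One might try to remove the divergence by letting location, scale and skewness depend on $\alpha$, in the way that $(M_0)$ removes the discontinuity of $(A)$. The next theorem rules this out. It assumes nothing about the growth of the derivatives of the curve.

\begin{theorem}\label{th:param}
Let $\theta(\tau)$ be a $C^\infty$ curve of parameters with $\alpha(\tau)=1+\tau+O(\tau^2)$ and $\beta(0)\ne0$. Then
\[
R\big(\tau\mapsto f(x;\theta(\tau))\big)\le2\pi
\]
for all real $x$ outside a set of logarithmic capacity zero, and hence for almost every $x$.
\end{theorem}

The constant is attained in the $(M_0)$ form, by Theorem \ref{th:lik} with $n=1$. An exceptional set must be allowed, since the value of the density at a chosen point can itself be used as a coordinate.

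\begin{corollary}\label{cor}
Let $\eta\mapsto\theta(\eta)$ be a $C^\infty$ diffeomorphism from an open subset of $\R^4$ onto an open subset of the parameter space. For almost every $x$, the function $\eta\mapsto f(x;\theta(\eta))$ is real analytic at no point where $\alpha(\eta)=1$.
\end{corollary}

We turn to the estimator. By the implicit function theorem, a root of the likelihood equations with nonsingular Hessian is locally a $C^\infty$ function of the sample.

\begin{theorem}\label{th:mle}
Let $\mathbf x(\tau)$ be a real analytic path of samples. Let $\hat\theta(\tau)$ be a $C^\infty$ solution of $\nabla_\theta\ell(\mathbf x(\tau);\hat\theta(\tau))=0$ with $\hat\alpha(\tau)=1+\tau+O(\tau^2)$ and $0<|\hat\beta(0)|<1$. Then $R(\hat\theta)\le2\pi$, so $\hat\theta$ is not analytic at $0$. If the Hessian $\nabla^2_\theta\ell$ is nonsingular at $\tau=0$, then $R(\hat\theta)=2\pi$.
\end{theorem}

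\begin{proof}[Proof of Theorem \ref{th:lik}]
Put $y_l=(x_l-\mu)/\sigma$ and $h(\tau)=\prod_lp(y_l;\tau,\beta)$. By Lemma \ref{lem:calc}(ii), $h$ and $\log h$ have the same logarithmic radius. By Proposition \ref{prop:upper} it is at least $2\pi$. If it were larger, Proposition \ref{prop:transl} would give
\[
\prod_lp_0(y_l-4i\beta m)=\prod_lp_0(y_l)>0\qquad\text{for all }m\in\Z.
\]
The left side tends to $0$ as $m\to\infty$ by \eqref{vert}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mle}]
Suppose that $R(\hat\theta)>2\pi$. Then $y_l=(x_l-\hat\mu)/\hat\sigma$ has $R(y_l)>2\pi$ by Lemma \ref{lem:calc}(ii). The likelihood equation for $\sigma$ is
\[
\sum_{l=1}^n\{p(y_l)+y_lp'(y_l)\}\prod_{i\ne l}p(y_i)=0 ,
\]
and the zero series has infinite logarithmic radius. Apply Proposition \ref{prop:transl} with $\beta_0=\hat\beta(0)$. For large $m$ the factors $p_0(y_l(0)-4i\beta_0m)$ are nonzero by \eqref{vert}, and dividing by their product gives
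\[
n+\sum_{l=1}^ny_l(0)\,\frac{p_0'}{p_0}\big(y_l(0)-4i\beta_0m\big)=0 .
\]
By \eqref{vert} the left side tends to $n$. This contradiction proves $R(\hat\theta)\le2\pi$.

Now let $z=(\mu,\sigma,\beta)$ and $\Psi=\nabla_\theta\prod_lf(x_l(\tau);\theta)$, expanded in powers of $\ve$. It belongs to $\cS$ on a small polydisc, by Proposition \ref{prop:upper}, Lemma \ref{lem:calc}(ii) and Cauchy's estimates in $z$. Its Jacobian at $\hat\theta(0)$ is a positive multiple of $\nabla_\theta^2\ell$. If this is nonsingular, Lemma \ref{lem:impl} with $g=0$ gives $\hat\theta\in\cS$, and so $R(\hat\theta)\ge2\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:param}]
After an affine change of $x$ we may assume that $\theta(0)=(0,1,1,\beta_0)$ with $\beta_0>0$. Write $g(x,\tau)=f(x;\theta(\tau))=\sum_kg_k(x)\tau^k$. By the chain rule and the extension of the $p_k$, each $g_k$ is entire. The set of real $x$ with $R(g(x,\cdot))>2\pi$ is a countable union of compact sets
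\[
F=\{x\in[-k_0,k_0]:\ |g_k(x)|\le(R_1^{-1}\log k)^k\text{ for all }k\ge k_0\},\qquad R_1>2\pi .
\]
Suppose that one such $F$ has positive capacity. We derive a contradiction by moving $x$ into the tail, where one branch point enters the disc $|w|<2\pi$.

\smallskip
\emph{Step 1: the curve belongs to $\cS$.} At $\theta(0)$ and for $t>0$, the derivatives of $\log\varphi(t)$ in $\mu,\sigma,\alpha,\beta$ are
\[
it,\qquad-t-ict(1+\log t),\qquad-t\log t-\tfrac i2ct\log^2t,\qquad-\tfrac{2i}\pi t\log t .
\]
They are linearly independent over $\R$. Hence so are the four entire functions $\partial_{\theta_i}f(\cdot\,;\theta(0))$, and so are their restrictions to the infinite compact set $F$. We can therefore choose $x_1,\dots,x_4\in F$ such that the matrix $(\partial_{\theta_i}f(x_l;\theta(0)))$ is invertible. Apply Lemma \ref{lem:impl} to the equations $f(x_l;\theta)=g(x_l,\tau)$, using Proposition \ref{prop:upper}. It gives $\theta\in\cS$, and then also $1/\sigma\in\cS$.

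By Lemma \ref{lem:calc}(i) there is a constant $C_1$ for which
\[
r=2\pi-C_1L^{-2/3}
\]
has the following two properties. First, $\|\sigma^{\pm1}\|_{K,r/L}=O(1)$. Second, when $\theta$ is replaced by its Taylor polynomial of degree $K$, the functions $\ve$, $\beta$ and $y=(x-\mu)/\sigma$ satisfy (a) with $y_0=x$, for every complex $|x|\le L^{3/4}$. We write $h(x,\tau)=\sigma(\tau)g(x,\tau)=p(y;\ve,\beta)$.

\smallskip
\emph{Step 2: a bound for moderately large $x$.} For $|x|\le L^{3/4}$, \eqref{cauchy} holds with $r'=2\pi-O(L^{-1/4})$. Hence $\|g(x,\cdot)\|_{K,r'/L}=O(KM)$. It follows that the subharmonic functions
\[
U_k(x)=\frac1k\log|g_k(x)|-\log\frac{\log k}{2\pi}
\]
are at most $o(1)$, uniformly on $|x|\le T_k:=(\log k)^{3/4}$. On $F$ they are at most $-a$, where $a=\log(R_1/2\pi)>0$.

Let $G_F\ge0$ be the Green function of $\C\setminus F$ with pole at infinity. It exists because $F$ has positive capacity, and $G_F(x)=\log^+|x|+O(1)$; see \cite{Ran}. The maximum principle on $\{|x|<T_k\}\setminus F$ gives
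\[
U_k(x)\le-a+(a+o(1))\,\frac{\log^+|x|+O(1)}{\log T_k}.
\]
For $|x|\le2(\log k)^{1/2}$ the right side is at most $-a/3+o(1)$. Thus, for all large $k$,
\begin{equation}\label{gain}
|g_k(x)|\le\Big(\frac{\log k}{2\pi}\Big)^k,\qquad|x|\le2(\log k)^{1/2}.
\end{equation}

\smallskip
\emph{Step 3: the Taylor polynomial at $x=\sqrt L$.} From now on let $x=\sqrt L$. Put $K'=\lfloor\sqrt K\rfloor$, and let $L'\sim L/2$ and $M'$ be the corresponding values of $L$ and $M$. For $K'<j\le K$, \eqref{gain} gives $|g_j(x)|(r/L)^j\le1$.

For $j\le K'$ we use \eqref{cauchy} with $K'$ in place of $K$. Its radius in $\tau$ is $(2\pi+o(1))/L'$, which exceeds $r/L$. So $\|h(x,\cdot)\|_{K',r/L}\le2(K'+1)M'\le M$, and hence $\|g(x,\cdot)\|_{K',r/L}=O(M)$. Adding the two ranges of $j$ and multiplying by $\sigma$, we obtain
\begin{equation}\label{norm}
\|h(\sqrt L,\cdot)\|_{K,r/L}=O(M).
\end{equation}

\smallskip
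\emph{Step 4: a circuit.} Put $\delta=1/(c\sqrt L)$. Since $\chi'(2\pi i)=1/(2\pi i)$, the function $A_+=icL(\delta+\chi)$ has a simple zero at
\[
w_L=2\pi i(1-\delta)+O(1/L).
\]
Let $\gamma$ run straight from $0$ towards $w_L$ until it is at distance $\delta$ from $w_L$. Let it then go once counterclockwise around $w_L$ on the circle of radius $\delta$, and return. Take $d(w)=|w-w_L|/2$. Then $\int_\gamma|dw|/d(w)=O(\log L)$.

All the discs in Lemma \ref{lem:loop} lie in $\{\Im w\ge-\pi\}$ and in $\{|w|\le|w_L|+3\delta/2\}$. The latter set lies in $\{|w|<r\}$, because $L^{-2/3}=o(\delta)$. On $\{|w|\le2\pi,\ \Im w\ge-\pi\}$ the quotient
\[
\frac{A_+(w)}{icL(w-w_L)}=\frac{\chi(w)-\chi(w_L)}{w-w_L}
\]
converges uniformly to $\chi(w)/(w-2\pi i)$, which has no zeros there. Hence $|A_\pm|$ is at least a positive multiple of $\sqrt L$ on the discs, so they are good. The same factorization shows that $\lambda_\pm=O(\log L)$ on them, and that $\lambda_\pm$ increase by $2\pi i$ along $\gamma$.

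By \eqref{norm}, Lemma \ref{lem:loop} and \eqref{shift},
\[
|p_0(\sqrt L-4i\beta_0)-p_0(\sqrt L)|\le2/M .
\]
By \eqref{hor} the left side is of exact order $L^{-3/2}$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose a countable dense subset of the hypersurface $\{\alpha(\eta)=1\}$ on which $\beta(\eta)\ne0$. Through each of its points draw a straight line in $\eta$, parameterized so that $\alpha'(0)=1$. By Theorem \ref{th:param}, for almost every $x$ the density is analytic at none of these points. The set of points of analyticity is open, so it misses the hypersurface.
\end{proof}

\begin{remark}
Samples satisfying all the hypotheses of Theorem \ref{th:mle} exist for all large $n$. Fix $\theta_0$ with $\alpha=1$ and $0<|\beta|<1$. Let $S(x)$ be the score vector at $\theta_0$, and let $X_1,X_2,\dots$ be i.i.d.\ with density $f(\cdot\,;\theta_0)$. By \cite[Proposition 2.3 and Theorem 3.1]{Mat}, the scores and their derivatives are integrable and the Fisher information $I$ is nonsingular.

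The components of $S'$ are linearly independent, since a constant combination of scores has mean zero and so vanishes. Choose a smooth compactly supported $b:\R\to\R^4$ such that $\mathbb E[S'(X_1)b(X_1)^\top]$ is invertible. By the law of large numbers and the inverse function theorem, there are almost surely vectors $s_n\to0$ such that the points $x_l=X_l+b(X_l)^\top s_n$ satisfy $\sum_{l\le n}S(x_l)=0$ for large $n$. For these samples $n^{-1}\nabla_\theta^2\ell\to-I$, so $\theta_0$ is a nondegenerate local maximum. The vectors $S'(x_l)$ span $\R^4$, hence so do the vectors $\partial\hat\theta/\partial x_l$. A suitable straight line through the sample then has $\hat\alpha'(0)=1$.
\end{remark}

\section{Expansion around the Cauchy law}\label{sec:cauchy}
For $\beta=0$ the term $cL\chi(w)$ is absent from $A_\pm$, and the branch points depend on the sample. With $n=1$, the next theorem concerns the series whose first terms are used in \cite[(3.1)]{MT}.

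\begin{theorem}\label{th:cauchy}
Let $\beta=0$, and suppose that the numbers $y_l=(x_l-\mu)/\sigma$ are not all zero. Then $\tau\mapsto\ell(\mathbf x;\mu,\sigma,1+\tau,0)$ and its exponential have logarithmic radius
\[
R_*=\min_{l:\,y_l\ne0}\Big(\log^2|y_l|+\frac{\pi^2}4\Big)^{1/2}.
\]
In particular, the Taylor series of the standard symmetric stable density around $\alpha=1$ diverges at every $x\ne0$.
\end{theorem}

At $x=0$ this density equals $\Gamma(1+1/\alpha)/\pi$, which is analytic.

\begin{proof}
By symmetry we may take $y_l\ge0$, with the minimum attained at $l=1$. By Lemma \ref{lem:calc}(ii) it suffices to treat $h(\tau)=\prod_lp(y_l;\tau,0)$. We are in case (b). For $y_l>0$ the zeros of $e^w\pm iy_l$ are the points $\log y_l\mp i\pi/2+2\pi i\Z$, and for $y_l=0$ there are none. So \eqref{cauchy} applies to each factor for every $r'<R_*$, and $R(h)\ge R_*$.

Suppose that $R(h)>r>R_*$. Then $\|h\|_{K,r/L}=O(1)$. Take a fixed loop in $|w|<r$, starting at $0$, that winds once around $\log y_1-i\pi/2$ and around no other zero. Along it $\lambda_+$ increases by $2\pi i$ for each of the $n_1\ge1$ indices with $y_l=y_1$. All other logarithms return to their initial values.

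At $\tau=0$ the integrand $E^0_+$ has period $2\pi i$. So by Lemma \ref{lem:P}(ii) the values of the factors of $H$ at $0$ change only by $O(L^{-K})$. On the other hand,
\[
[\tau]E_+^0(u)=-u\,e^{2u}\exp\{-(1+iy_1)e^u\}.
\]
Moving $\Gamma_+$ by $-2\pi i$ adds to the integral of this function the amount
\[
2\pi i\int_{\Gamma_+}e^{2u}\exp\{-(1+iy_1)e^u\}\,du=\frac{2\pi i}{(1+iy_1)^2}.
\]
Using Lemma \ref{lem:P}(ii) again, we obtain
\[
LH_\gamma'(0)-h_1\longrightarrow\frac{i\,n_1}{(1+iy_1)^2}\prod_{l=2}^n\frac1{\pi(1+y_l^2)}\ne0 .
\]
But Lemma \ref{lem:loop}, with $d$ a small constant, and Cauchy's estimate show that the left side is $O(L/M)$. Hence $R(h)=R_*$.
\end{proof}

\section{Discussion and future works}\label{sec:disc}
We close with two comments on the results and two questions that they leave open.
\begin{enumerate}
\item \emph{Case $\alpha\ne1$.} Let $\zeta=-\beta\tan(\pi\alpha/2)$. For $\alpha>1$ the standard density is a convergent series in powers of $y-\zeta$. For $\alpha<1$ and $y\ne\zeta$ it is a convergent series in powers of $|y-\zeta|^{-\alpha}$. See \cite{Ber}, \cite[Section 2.4]{Zol} and \cite[Section 2.3]{AO}. The coefficients decay faster than geometrically, locally uniformly for nearby complex parameters. So the density is analytic in the parameters in these regions, and the singularity studied here is specific to $\alpha=1$.

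\item \emph{Numerical use of the series.} The divergence is very slow. By Proposition \ref{prop:denjoy}, the Taylor polynomial of degree $k-1$ has error at most $C\{C|\ve|\log(k+2)\}^k$. Choosing $\log(k+2)$ close to $1/(eC|\ve|)$ gives an error $O(\exp(-e^{a/|\ve|}))$ for some $a>0$. This is consistent with the good accuracy reported in \cite{MT}, although the series converges for no $\ve\ne0$.

\item \emph{Fisher information.} We do not know whether the Fisher information is analytic at $\alpha=1$. Integration in $x$ can remove the singularity, as the identity $\int p^2\,dy=2^{-1/\alpha}\Gamma(1+1/\alpha)/\pi$ shows. Because the information involves $1/f$, our method would require control of the complex zeros of \eqref{P}.

\item \emph{Other curves.} Theorem \ref{th:param} concerns curves that cross $\alpha=1$ transversally at $\beta\ne0$. We have not determined the best growth along curves tangent to $\{\alpha=1\}$, or along arbitrary curves through the Cauchy law.
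\end{enumerate}

\appendix
\section{Technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:calc}]
(i) In the first case put $\bar\rho_j=\rho_j(C)$. In the second put $\bar\rho_j=r_1/\log j$, where $r<r_1<R(h)$. Except for finitely many $j$,
\[
|h_j|\rho^{j-2}\le\bar\rho_j^{\,-2}(\rho/\bar\rho_j)^{j-2}.
\]
For large $k$ the ratio $\rho/\bar\rho_j$ is at most $1/2$ when $j\le k^{1/3}$, and at most $1-1/\log k$ when $k^{1/3}<j\le k$. The first range contributes $O(\sum_j2^{-j}\log^2j)$, and the second contributes $o(1)$.

(ii) By (i), $\|h\|_{k,\rho}$ is bounded, and the Taylor polynomial $h^{[k]}$ of degree $k$ tends to $h_0$ uniformly on $|\tau|\le\rho$. For a sum or product, the $k$th coefficient is therefore $O(\rho^{-k})$. The same holds for $F(h)$, by Cauchy's estimate applied to $F(h^{[k]})$. A bounded factor is absorbed by increasing $C$, or by using a slightly larger $r$ from the start. For derivatives, note that $\{(k+1)/\bar\rho_{k+1}\}^{1/k}$ and $\bar\rho_k/\bar\rho_{k+1}$ are both $1+O(k^{-1}\log k)$.
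\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:impl}]
Choose a constant $C$ that serves for both $\Psi$ and $g$, and put $\rho=\rho_k(C+1)$ and $\rho'=\rho_k(C+2)$. Then $\rho-\rho'$ is of exact order $\rho^{5/3}$. Write $V=(z-z_0,\ve)$. The given solution is $V_1\tau+O(\tau^2)$, and the $\ve$-component of $V_1$ is $1$.

Truncate $\Psi$ at order $k$ in $\ve$, and $g$ at order $k$ in $\tau$. After multiplication by the inverse Jacobian, the truncated equation reads
\[
V=V_1\tau+N_k(V,\tau).
\]
Here $N_k$ is holomorphic. By Lemma \ref{lem:calc}(i), $|N_k|=O(|V|^2+|\tau|^2)$ uniformly in $k$, for $|\ve|,|\tau|\le\rho$ and $z$ near $z_0$.

If $|\tau|\le\rho'$ and $k$ is large, the ball $|V-V_1\tau|\le2\rho^{7/4}$ lies in this region, and $N_k=O(\rho^2)$ on it. By Cauchy's estimate, $\partial_VN_k=O(\rho^{1/4})$ on the ball of half the radius. So $V\mapsto V_1\tau+N_k(V,\tau)$ is a contraction of the smaller ball. Its fixed point is holomorphic in $|\tau|<\rho'$, bounded by $1$, and zero at $\tau=0$.

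The equation determines Taylor coefficients recursively, and the truncation does not affect those of order at most $k$. So the fixed point and the given solution have the same $k$th coefficient $V_k$. Cauchy's estimate gives $|V_k|\le\rho_k(C+2)^{-k}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:denjoy}]
By symmetry, either $\beta>0$, or $\beta=0$ and $y>0$. Put $\vartheta_0=\pi/2$ in the first case and $\vartheta_0=\pi/4$ in the second. For small real $\ve\ne0$ and $t=e^u$,
\[
e^u\Phi_+=i\big(y-\beta\cot\tfrac{\pi\ve}2\big)\,t+\big(1+i\beta\cot\tfrac{\pi\ve}2\big)\,t^\alpha .
\]
For large $|t|$ with $\vartheta=-\arg t\in[0,\vartheta_0]$, the real part is at least a positive multiple of $|t|^\alpha$. Indeed, for $\ve>0$ the second term dominates, and its argument stays in a compact subset of $(-\pi/2,\pi/2)$. For $\ve<0$ the real part is at least $|t|^\alpha\cos\alpha\vartheta$, since $\sin\alpha\vartheta\le\sin\vartheta$. Hence $p=\pi^{-1}\Re\int E^0_+\,du$, with the integral taken along $u=v-i\vartheta_0$, $v\in\R$. This also holds at $\ve=0$.

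Let $\ve_0$ be real with $|\ve_0|\le\ve_1$, let $v\ge v_0\geq1$, and let $\ve$ be complex with $|\ve-\ve_0|\le\delta/v$. Suppose first that $\beta>0$, and put $J=\int_0^ve^{\ve_0s}ds$. Then $e^{\ve u}=O(e^{\ve_0v})=O(1+\ve_1J)$ and $u\chi(\ve u)=\int_0^ue^{\ve s}ds$, so
\[
\Phi_+=icJ\{1+O(\delta+\ve_1)\}+O(1).
\]
Choose $\delta$ and $\ve_1$ small and $v_0$ large, so that $J\ge\int_0^{v_0}e^{-\ve_1s}ds$ is large. Then $\Re(e^u\Phi_+)\ge e^v$. If $\beta=0$, small $\delta$ and $\ve_1$ give $|\arg e^{\ve u}|\le\pi/4$, and so $\Re(e^u\Phi_+)\ge ye^v/\sqrt2$. In both cases $|E^0_+|=O(e^v)$ for $v\le v_0$ and $|\ve-\ve_0|\le\delta/v_0$.

Cauchy's estimate under the integral now gives, for some $a>0$,
\[
\frac{|\partial_\ve^kp(y;\ve_0,\beta)|}{k!}\le C^{k+1}\Big(1+\int_1^\infty(\log t)^ke^{-at}\,dt\Big).
\]
Splitting the integral at $t=(k+2)^2$ shows that it is $O(\{2\log(k+2)\}^k)$.
\end{proof}

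\end{document}
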